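\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\Prob}{\mathbf{Prob}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of exact recovery for exemplar-based clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nellore and Ward showed that the linear programming relaxation of $k$-medoids clustering, with squared distances, can recover clusters sampled from unit balls whose centers are $3.75$ apart. We give a short proof of their theorem. One application of the Cauchy--Schwarz inequality shows that the relaxation is exact for any clusters of equal size whose gaps exceed $\sqrt2$ times a certain radius. Randomness is needed only to bound that radius and to rule out ties. The argument covers every dimension and every number of clusters, and for large samples it applies at any separation above $2+\sqrt2$.
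\end{abstract}

\section{Introduction}

A cluster of points can be summarized by its \textit{centroid}, which is the average of the points, or by a \textit{medoid}, which is a member of the cluster with the least total dissimilarity to the others. In $k$-medoids clustering, one chooses $k$ data points as representatives and pays for the dissimilarity between each point and its representative. The problem is NP-hard \cite{MS84}, yet on well-clustered data its linear programming (LP) relaxation often has an integral optimum. Nellore and Ward \cite{NW15} proved this for random points in separated balls, at a separation too small for clusters to be read off by thresholding distances. \textbf{This paper derives their theorem, in a stronger form, from an elementary inequality about a single cluster.}

To see the idea, give every point a budget. Each point offers each candidate medoid whatever is left of its budget after paying the squared distance to that candidate. A clustering is optimal for the LP if every point can afford its own medoid and no other, all medoids collect the same total, and no candidate collects more. We keep the budgets so small that no offer passes between clusters. It then remains to show that inside one cluster the medoid collects the most. For squared distances, this follows from the Cauchy--Schwarz inequality, with no assumption on how the points were drawn.

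\subsection{Setup and principal result}

Write $[N]=\{1,\dots,N\}$ and $(s)_+=\max\{s,0\}$, and let $\|\cdot\|$ be the Euclidean norm. Given points $\vct{x}_1,\dots,\vct{x}_N\in\mathbb{R}^d$, put $w_{ij}=\|\vct{x}_i-\vct{x}_j\|^2$. The linear program \textsc{LinKMed} is
\begin{align}
\min_{\vct{z}\in\mathbb{R}^{N\times N}}\ &\sum_{i=1}^N\sum_{j=1}^N w_{ij}z_{ij}\label{obj}\\
\text{s.t. }\ &\sum_{j=1}^N z_{ij}=1,\quad i\in[N]\label{assign}\\
&\sum_{j=1}^N z_{jj}\le k\label{count}\\
&0\le z_{ij}\le z_{jj},\quad i,j\in[N].\label{open}
\end{align}
Adding the constraints $z_{ij}\in\{0,1\}$ gives the $k$-medoids problem \textsc{KMed}, in which $z_{ij}=1$ means that point $j$ represents point $i$.

Suppose the points come from $k$ disjoint balls. We say that \textit{ball recovery} occurs if \textsc{KMed} and \textsc{LinKMed} have the same unique optimal solution, and this solution makes the points of each ball one cluster. If several data points occupy the same location, we do not distinguish among them as representatives (see Remark~\ref{atom}).

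\begin{theorem}\label{thm1}
Let $d\ge2$, $k\ge2$, $n\ge4$ and $\delta>0$. Take $k$ unit balls in $\mathbb{R}^d$ with centers at pairwise distances at least $R$. In each ball, sample $n$ independent points from a spherically symmetric distribution on that ball, under which the displacement $\vct{x}$ from the center obeys
\begin{equation}\label{tail}
\Prob(\|\vct{x}\|\ge r)\le1-r^2,\quad 0\le r\le1.
\end{equation}
If $R\ge2+\sqrt2\,(1+3\delta)$, then ball recovery occurs with probability at least $1-3ke^{-n\delta^2/2}$. In particular, if $R\ge3.75$ and $n\ge3000$, it occurs with probability exceeding $1-4k/n$.
\end{theorem}

\begin{remark}
The main theorem of \cite{NW15} asserts the bound $1-4k/n$ at $R\ge3.75$ for some $n$ and some $k\ge2$. Theorem~\ref{thm1} gives it for all $n\ge3000$, all $k$ and all $d\ge 2$. This includes every combination of parameters tabulated in \cite{NW15}; see Remark~\ref{table}. The distribution may vary from ball to ball.
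\end{remark}

\begin{remark}\label{atom}
Unless a distribution has an atom at the center of its ball, the sample points are almost surely distinct, and the optimal matrix $\vct{z}$ is unique in the literal sense. Condition \eqref{tail} does allow such an atom, and then the convention on coincident points is needed, in \cite{NW15} as well as here. For example, if all the mass sits at the center, each of the $n$ samples is a medoid.
\end{remark}

\subsection{Relevant works}

Three groups of results bear on our proof.
\begin{itemize}
\item \textbf{Recovery with squared distances.} Elhamifar, Sapiro and Vidal \cite{ESV12} gave a guarantee for a related convex program in the regime where thresholding succeeds. The theorem of Nellore and Ward \cite{NW15} goes beyond that regime, and theirs is the only earlier proof of it that we know. In the language above, they choose budgets so large that every point can afford every candidate in its own cluster. Offers then cross between balls. To control these offers, they split the candidates into two cases, count the points in an outer shell of each ball, and apply Bernstein's inequality to each candidate. The resulting condition on $R$, $n$ and $k$ is checked numerically. None of these steps is needed here. We do keep their observation that \eqref{tail} places some sample near each center.

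\item \textbf{Recovery with unsquared distances.} Reading the dual variables as budgets is standard in facility location \cite{JV01}. Awasthi et al.\ \cite{ABCKVW15} proposed budgets that are constant on each cluster, that equalize what the medoids collect, and that keep each medoid out of reach of other clusters. Del Pia and Ma \cite{DM23} disproved the claim of \cite{ABCKVW15} that any $R>2$ suffices, and used budgets of the same kind to prove recovery for $R>3.29$. The form of our certificate comes from these two papers. Their recovery theorems concern a different objective, and they verify the certificate by maximizing the expected total offer and then passing to the sample. Our contribution is Lemma~\ref{key}, which for squared distances replaces that analysis by a deterministic inequality.

\item \textbf{Relaxations of $k$-means.} Deterministic conditions for exactness, with applications to random points in balls, are also known for semidefinite \cite{IMPV15,LLLSW17} and linear \cite{DK20} relaxations of $k$-means. Those programs differ from \textsc{LinKMed}, and we do not use the results.
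\end{itemize}

\subsection{Organization}

Section~\ref{sec:dual} proves the single-cluster inequality and turns it into a deterministic guarantee. Section~\ref{sec:balls} checks that guarantee for random points in balls, which proves Theorem~\ref{thm1}. Section~\ref{sec:end} raises two questions. The only outside result we use is the vector form of Hoeffding's inequality, and the appendix proves the case we need.

\section{A deterministic guarantee via a dual certificate}\label{sec:dual}

Begin with one cluster: a set $S$ of $n$ indices whose points have centroid $\vct{\mu}$. For $j\in S$, let $r_j=\|\vct{x}_j-\vct{\mu}\|$, and let $r_{\min}$ and $r_{\max}$ be the smallest and largest of these distances. Define
\[
f_j=\frac1n\sum_{i\in S}w_{ij},\qquad c=\min_{j\in S}f_j,\qquad L=r_{\max}+r_{\min}.
\]
We call $c$ the \textit{cost} of $S$ and $L$ its \textit{radius}. The medoids of $S$ are the indices $j$ with $f_j=c$. Expanding the squares about $\vct{\mu}$ gives $f_j=r_j^2+\frac1n\sum_{i\in S}r_i^2$, so
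\begin{equation}\label{pyth}
r_j^2=r_{\min}^2+(f_j-c).
\end{equation}
Thus the medoids are the points nearest the centroid. Every point of $S$ lies within $L$ of a medoid, so $c\le L^2$.

\begin{lemma}\label{key}
Let $t>L^2$. For every $j\in S$,
\[
\sum_{i\in S}(t+c-w_{ij})_+\le nt,
\]
and the inequality is strict unless $j$ is a medoid.
\end{lemma}

\begin{proof}
If $c=0$, all the points coincide, each is a medoid, and equality holds. Otherwise, put $\theta=c/f_j\in(0,1]$. By \eqref{pyth}, for every $i\in S$,
\[
\sqrt{w_{ij}}\le r_i+r_j\le r_{\max}+r_{\min}+\sqrt{f_j-c}<\sqrt t+\sqrt{f_j-c}.
\]
Multiply by $\sqrt c$ and apply the Cauchy--Schwarz inequality:
\[
\sqrt{c\,w_{ij}}<\sqrt t\,\sqrt c+\sqrt c\,\sqrt{f_j-c}\le\sqrt{t+c}\,\sqrt{f_j}.
\]
This says that $\theta w_{ij}<t+c$. Since also $\theta w_{ij}\le w_{ij}$,
\begin{equation}\label{linear}
(t+c-w_{ij})_+\le t+c-\theta w_{ij}.
\end{equation}
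The right side sums over $i\in S$ to $n(t+c)-n\theta f_j=nt$. If $j$ is not a medoid, then $\theta<1$, so \eqref{linear} is strict whenever $w_{ij}>0$. Such an $i$ exists because $f_j>0$.
\end{proof}

Now partition $[N]$ into clusters $S_1,\dots,S_k$ of $n$ points each, with costs $c_a$ and radii $L_a$. Choose a medoid of each cluster, and let $\vct{z}^\#$ be the integral solution that assigns each cluster to its chosen medoid. Its objective value is $n\sum_ac_a$.

\begin{proposition}\label{det}
Suppose that points in different clusters are at distance at least $g$, where $g>\sqrt2\,\max_aL_a$. Then $\vct{z}^\#$ is optimal for both \textsc{LinKMed} and \textsc{KMed}. In every optimal solution of either program, $z_{ij}=0$ unless $j$ is a medoid of the cluster containing $i$. In particular, if each cluster has only one medoid, then $\vct{z}^\#$ is the unique optimal solution of both.
\end{proposition}

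\begin{proof}
Let $t=g^2/2$, and give each $i\in S_a$ the budget $\alpha_i=t+c_a$. Since $c_a\le L_a^2<t$, we have $\alpha_i<g^2\le w_{ij}$ whenever $i$ and $j$ lie in different clusters. Only the cluster of $j$ therefore contributes to $\sum_{i=1}^N(\alpha_i-w_{ij})_+$, and Lemma~\ref{key} bounds this sum by $nt$. For any $\vct{z}$ satisfying \eqref{assign}--\eqref{open},
\begin{equation}\label{chain}
\sum_i\alpha_i-\sum_{i,j}w_{ij}z_{ij}
=\sum_{i,j}(\alpha_i-w_{ij})z_{ij}
\le\sum_jz_{jj}\sum_i(\alpha_i-w_{ij})_+
\le nt\sum_jz_{jj}\le knt.
\end{equation}
As $\sum_i\alpha_i=knt+n\sum_ac_a$, the objective value of $\vct{z}$ is at least $n\sum_ac_a$. Hence $\vct{z}^\#$ is optimal for both programs, and every optimal $\vct{z}$ gives equality throughout \eqref{chain}. The first inequality holds term by term, so equality there forces $z_{ij}=0$ for $i$ and $j$ in different clusters. Equality in the second forces $z_{jj}=0$, and hence $z_{ij}=0$ for all $i$, whenever $j$ is not a medoid.
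\end{proof}

\begin{remark}\label{sharp}
The constant $\sqrt2$ in Proposition~\ref{det} cannot be lowered. Take four clusters of size $n=2p+1$ on a line. The first has $p$ points at each of $\pm1$ and one point at $0$. The second is a distant translate of the first. The other two are concentrated at $1+g$ and at $-1-g$. Then $\max_aL_a=1$, and $\vct{z}^\#$ has value $4p$. Placing representatives at both ends of the second cluster and none in the first gives value $1+2pg^2+(1+g)^2$, which is smaller when $g<\sqrt2$ and $p$ is large.
\end{remark}

\section{The guarantee for separated balls}\label{sec:balls}

To apply Proposition~\ref{det}, we need a bound on the radius of a random cluster and the absence of ties.

\begin{lemma}\label{ball}
Let $d\ge2$, $n\ge4$ and $\delta>0$. Form a cluster from $n$ independent samples $\vct{x}_1,\dots,\vct{x}_n$ of a spherically symmetric distribution on the unit ball about $\vct{0}$ that satisfies \eqref{tail}.
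\begin{enumerate}
\item With probability at least $1-3e^{-n\delta^2/2}$, the radius satisfies $L<1+3\delta$.
\item Almost surely, all medoids occupy the same location.
\end{enumerate}
\end{lemma}

\begin{proof}
For statement 1, the triangle inequality gives $r_{\max}\le1+\|\vct{\mu}\|$ and $r_{\min}\le\|\vct{\mu}\|+\min_i\|\vct{x}_i\|$. So $L<1+3\delta$ unless $\min_i\|\vct{x}_i\|\ge\delta$ or $\|\vct{\mu}\|\ge\delta$. By \eqref{tail}, the first event has probability at most $(1-\delta^2)_+^n\le e^{-n\delta^2}$. For the second, use Hoeffding's inequality for vectors \cite[Theorem 3.5]{P94}: in any dimension, the average $\vct{\mu}$ of $n$ independent mean-zero random vectors of norm at most $1$ satisfies
\begin{equation}\label{hoeffding}
\Prob(\|\vct{\mu}\|\ge\delta)\le2e^{-n\delta^2/2}.
\end{equation}

For statement 2, take distinct indices $i,j,\ell$ and condition on all samples but $\vct{x}_\ell$. If $\vct{x}_i\ne\vct{x}_j$, a tie $r_i=r_j$ puts $\vct{\mu}$ on their perpendicular bisector and so confines $\vct{x}_\ell$ to a fixed affine hyperplane. Since $d\ge2$, a hyperplane meets each sphere of positive radius in a set of surface measure zero. By spherical symmetry, such a tie with $\vct{x}_\ell\ne\vct{0}$ has probability zero. Almost surely, then, there can be two medoids $\vct{x}_i\ne\vct{x}_j$ only if all the other samples equal $\vct{0}$. In that case, labeling the two so that $\|\vct{x}_j\|\le\|\vct{x}_i\|$, we get $\|\vct{\mu}\|=\|\vct{x}_i+\vct{x}_j\|/n<\|\vct{x}_i\|/2$. The samples at $\vct{0}$ are then closer to $\vct{\mu}$ than $\vct{x}_i$ is, a contradiction.
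\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $S_a$ index the points drawn from ball $a$. Points in different clusters are at distance at least $g=R-2\ge\sqrt2\,(1+3\delta)$. By a union bound, both statements of Lemma~\ref{ball} hold for all $k$ balls with probability at least $1-3ke^{-n\delta^2/2}$. On that event $g>\sqrt2\,\max_aL_a$, and Proposition~\ref{det} gives ball recovery.

Choosing $\delta=\sqrt{2\log n/n}$ makes the probability at least $1-3k/n>1-4k/n$, provided that
\begin{equation}\label{Rn}
R\ge2+\sqrt2+6\sqrt{\frac{\log n}{n}}.
\end{equation}
For $n\ge3000$ we have $(\log n)/n<0.003$, so the right side is less than $3.42+0.33=3.75$.
\end{proof}

\begin{remark}\label{table}
The table compares the parameters listed in \cite{NW15} with those given by \eqref{Rn}. In each entry, recovery has probability exceeding $1-4k/n$.
\begin{center}
\begin{tabular}{|c|c|c|}
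\hline
$n$ & \cite{NW15}, for $2\le d\le\frac98\frac{n-2}{\log n}$ & Here, for all $k$ and all $d\ge2$\\ \hline
$\ge10^4$ & $R\ge3.9$, $k=2$ & $R\ge3.60$\\ \hline
$\ge10^6$ & $R\ge3.75$, $k=2$ & $R\ge3.44$\\ \hline
$\ge10^7$ & $R\ge3.8$, $k\le3$; or $R\ge3.9$, $k\le10$ & $R\ge3.43$\\ \hline
\end{tabular}
\end{center}
\end{remark}

\section{Concluding remarks}\label{sec:end}

Ties aside, exact recovery at separation $3.75$ rests on two facts about each sample: its centroid is near the center of the ball, and so is one of its points. The rest is deterministic. Two questions remain.
\begin{itemize}
\item What is the smallest separation that suffices under \eqref{tail} as $n\to\infty$? The example of Remark~\ref{sharp} is not spherically symmetric and puts almost all the points of two clusters on the boundary, so it does not settle this.
\item Is there an analogue of Lemma~\ref{key} for other dissimilarities? Our proof depends on the identity \eqref{pyth}. A substitute for unsquared distances might shorten the arguments of \cite{DM23}.
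\end{itemize}

\section*{Appendix: derivation of inequality \eqref{hoeffding}}

We prove \eqref{hoeffding} when each $\vct{x}_i$ has the same law as $-\vct{x}_i$, which is the only case used above. The use of the hyperbolic cosine follows Pinelis \cite{P94}.

The function $\varphi(s)=\cosh\sqrt s$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. For vectors $\vct{v}$ and $\vct{y}$, write $\|\vct{v}\pm\vct{y}\|^2=A\pm h$, where $A=\|\vct{v}\|^2+\|\vct{y}\|^2$ and $|h|\le2\|\vct{v}\|\|\vct{y}\|$. By convexity, $\varphi(A+h)+\varphi(A-h)$ is nondecreasing in $|h|$, so
\[
\cosh\|\vct{v}+\vct{y}\|+\cosh\|\vct{v}-\vct{y}\|
\le\cosh(\|\vct{v}\|+\|\vct{y}\|)+\cosh(\|\vct{v}\|-\|\vct{y}\|)
=2\cosh\|\vct{v}\|\cosh\|\vct{y}\|.
\]
Take expectations with $\vct{v}=\delta(\vct{x}_1+\dots+\vct{x}_{m-1})$ and $\vct{y}=\delta\vct{x}_m$, for $m=1,\dots,n$ in turn. Independence and symmetry give $\mathbb{E}\cosh(n\delta\|\vct{\mu}\|)\le(\cosh\delta)^n\le e^{n\delta^2/2}$. By Markov's inequality,
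\[
\Prob(\|\vct{\mu}\|\ge\delta)\le\frac{e^{n\delta^2/2}}{\cosh(n\delta^2)}\le2e^{-n\delta^2/2}.
\]

\end{document}
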